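# Exact sublinear rates of a smoothing Levenberg-Marquardt method at degenerate solutions of the complementarity problem over symmetric cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Liu solve the symmetric cone complementarity problem by a Levenberg-Marquardt method with parameter $\|H\|^\delta$, where $H=0$ is a smoothed system whose unknowns include the unsquared smoothing parameter $\varepsilon$. We find the speed of this method at a solution that is not strictly complementary. We assume that the mapping is $C^3$, that its derivative at the solution is positive semidefinite, and that the natural residual bounds the distance to this solution. For every start in a neighborhood of the end of the central path, the error has exact order $k^{-1/(2-2\delta)}$ if $0<\delta\le 3/4$ and $k^{-(1+2\delta)/(2-\delta)}$ if $3/4\le\delta<2$. No step sizes in $(0,1]$ that keep $\|H\|$ nonincreasing give a better order. For every $\delta\in(0,2]$ we also find the order of the number of iterations needed to halve $\varepsilon$ from a point of the path with small parameter $\varepsilon_0$. Over all Levenberg-Marquardt parameters and all such step sizes, the best possible order is $\varepsilon_0^{-1/4}$.

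*Keywords:* complementarity problem; symmetric cone; Levenberg-Marquardt method; degenerate solution; lower bound

*MSC 2020:* 65K05, 90C33

## 1. Introduction

Let $\mathcal V$ be a Euclidean Jordan algebra with unit $e$ and cone of squares $\mathcal K$, and let $F\colon\mathcal V\to\mathcal V$. The symmetric cone complementarity problem (SCCP) asks for a point $x$ with

$$x\in\mathcal K,\quad F(x)\in\mathcal K,\quad \langle x,F(x)\rangle=0. \tag{1.1}$$

A solution $x^*$ is *degenerate* if strict complementarity fails, that is, if $x^*+F(x^*)\notin\operatorname{int}\mathcal K$.

Smoothing methods replace (1.1) by a system of equations. Liu and Liu [8] use the CHKS function in the form

$$H(z)=H(\varepsilon,x,y)=\begin{pmatrix}\varepsilon\\ y-F(x)\\ x+y-\sqrt{(x-y)^2+2\varepsilon e}\end{pmatrix}=0 \tag{1.2}$$

and compute the Levenberg-Marquardt (LM) direction from

$$[H'(z^k)^\top H'(z^k)+\mu_kI]\Delta z^k=-H'(z^k)^\top H(z^k). \tag{1.3}$$

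They take $\mu_k=\|H(z^k)\|^\delta$ with $\delta\in(0,2]$ and add an Armijo search. Their Theorem 4.5 asserts superlinear convergence, quadratic for $\delta=2$, if $H'$ is Lipschitz continuous and $\|H\|$ provides a local error bound. These hypotheses go back to Yamashita and Fukushima [17]; see also Fan and Yuan [5].

Both hypotheses concern the reformulation $H$. One would like to replace them by conditions on (1.1), such as strong monotonicity, as has been done for other smoothing methods. Qi, Sun and Zhou [11] obtained superlinear convergence of a smoothing Newton method from semismoothness and nonsingularity, without strict complementarity. Dai, Diao, Liu and Zhang [3] proved that a path-following CHKS method solves symmetric cone programs in a number of iterations logarithmic in the accuracy.

The closest negative result is due to Monteiro and Wright [10]. They showed that interior-point methods which behave like Newton's method cannot converge superlinearly on a monotone linear complementarity problem with no strictly complementary solution. This still allows linear convergence. Izmailov, Kurennoy and Solodov [7] proved linear convergence of unit-step LM iterates, with $\delta\ge2$, to certain singular solutions of smooth equations. Ahookhosh et al. [1] and Symoens et al. [15] gave upper bounds under Hölder error bounds, assuming a Hölder continuous Jacobian. Yudin and Gasnikov [18] derived lower complexity bounds for Gauss-Newton methods from specially constructed systems. None of these results gives the rate for (1.2) at a degenerate solution, where $H'$ is unbounded.

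We show that the method of [8] is polynomially slow there, and we find the exponents. The results hold at every degenerate solution satisfying Assumption 2.1, in particular at a degenerate solution of any strongly monotone $C^3$ problem. Write $z^*=(0,x^*,F(x^*))$.

Our main result is Theorem 4.4. For $0<\delta<2$ and every start in a neighborhood of the end of the central path,

$$\|z^k-z^*\|\asymp\begin{cases}k^{-1/(2-2\delta)},&0<\delta\le3/4,\\ k^{-(1+2\delta)/(2-\delta)},&3/4\le\delta<2.\end{cases}$$

The lower bound holds for all step sizes in $(0,1]$ that keep $\|H\|$ nonincreasing.

Theorems 3.3 and 3.4 show that other parameters do not remove the difficulty. From a point of the central path with small $\varepsilon_0$, the best choice of $\mu_k\ge0$ and of such step sizes needs $\asymp\varepsilon_0^{-1/4}$ iterations to halve $\varepsilon$. The method of [8] needs $\asymp\varepsilon_0^{-1/3}$ iterations for its best exponent $\delta=2/3$. It needs $\asymp\varepsilon_0^{-1/2}$ for $\delta=2$, the value used near a solution in the experiments of [8].

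Thus the hypotheses of [8, Theorem 4.5] cannot be replaced by strong monotonicity. We do not contradict that theorem, since both hypotheses fail at these solutions.

Two known ideas enter the proofs. A straight step along a curved valley increases the residual, as in the Maratos effect [9]; see [16] for LM methods. A degenerate central path is smooth in $\sqrt\varepsilon$, as Stoer and Wechs [13] showed for monotone linear complementarity problems. Our main additional step is to prove that the Armijo step sizes stay bounded away from zero although $H'$ is unbounded.

Section 2 describes $H$ near a degenerate solution. Section 3 analyzes one LM step and counts iterations, and Section 4 proves the asymptotic rates. Examples are given in Section 5 and conclusions in Section 6.

## 2. Preliminaries

We use the trace inner product on $\mathcal V$ and the following facts from [6], [14]. If $w=\sum_i\lambda_ie_i$ is a spectral decomposition, the Löwner operator of a scalar function $\psi$ is $\psi(w)=\sum_i\psi(\lambda_i)e_i$. This defines $|w|$, $w_+$ and the square root, and the first two maps are nonexpansive.

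If $\psi$ is analytic near the eigenvalues of $w$, its Löwner operator is analytic near $w$. By the Cauchy integral formula, this holds jointly with any analytic parameter of $\psi$. The space $\mathcal V$ is the orthogonal sum of the Peirce spaces $\mathcal V_{ij}$, $i\le j$. The derivative of the operator at $w$ multiplies $\mathcal V_{ij}$ by the divided difference $(\psi(\lambda_i)-\psi(\lambda_j))/(\lambda_i-\lambda_j)$, read as $\psi'(\lambda_i)$ when $\lambda_i=\lambda_j$.

The next assumption is in force in Sections 2–4.

**Assumption 2.1.** The point $x^*$ is a degenerate solution of (1.1), and

(a) $F$ is $C^3$ near $x^*$, and $M=F'(x^*)$ satisfies $\langle a,Ma\rangle\ge0$ for all $a\in\mathcal V$;

(b) there is $C>0$ such that $\|x-x^*\|\le C\|x-(x-F(x))_+\|$ for all $x$ near $x^*$.

Condition (b) holds for smooth strongly monotone $F$ [4]. It also holds at an isolated solution of a linear complementarity problem over the nonnegative orthant [12].

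We write $X\lesssim Y$ for $X\le CY$, and $X\asymp Y$ for $X\lesssim Y\lesssim X$. Unless stated otherwise, constants depend only on the problem and on the parameters $\delta,\varrho,\sigma$ of the algorithm. Put $y^*=F(x^*)$, $\zeta=(x,y)$, $\zeta^*=(x^*,y^*)$, $u=\sqrt{2\varepsilon}$ and

$$G(u,\zeta)=\Bigl(y-F(x),\ x+y-\sqrt{(x-y)^2+u^2e}\Bigr),$$

so that $H=(u^2/2,G)$.

**Lemma 2.2.** *There is a $C^2$ map $g$ on a neighborhood of $\{0\}\times\mathcal V^2$ such that $G(u,\zeta^*+u\xi)=u\,g(u,\xi)$ at its points with $u>0$. The map $g(0,\cdot)$ has exactly one zero $\xi_*$. Moreover, $\xi_*\ne0$ and $A_*=\partial_\xi g(0,\xi_*)$ is nonsingular.*

Proof. Let $w^*=x^*-y^*=\sum_i\lambda_ie_i$. Since $x^*+y^*=|w^*|$, some $\lambda_i$ vanishes. Let $\mathcal V_0$ be the sum of the $\mathcal V_{ij}$ with $\lambda_i=\lambda_j=0$. It is a subalgebra with a unit $f\ne0$. Denote the orthogonal projection onto it by $P$.

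Let the function $\iota$ equal $1$ near $0$ and $0$ near the nonzero $\lambda_i$. Let $S(s,\cdot)$ be the Löwner operator of $\lambda\mapsto(1-\iota(\lambda))\sqrt{\lambda^2+s}$. It is analytic near $(0,w^*)$, and $S(0,w^*)=|w^*|$. The derivative $L=\partial_wS(0,w^*)$ satisfies $\|L\|\le1$ and $LP=PL=0$.

The Löwner operator of $\lambda\iota(\lambda)$ vanishes at $w^*$ and has derivative $P$ there. Its value at $w=w^*+u\omega$ is therefore $uD$, where $D=D(u,\omega)$ is analytic and $D(0,\omega)=P\omega$. Comparing eigenvalues gives, for small $u>0$,

$$\sqrt{w^2+u^2e}=S(u^2,w)+u\bigl(\sqrt{D^2+e}-e+\iota(w)\bigr),\qquad |w|=S(0,w)+u|D|. \tag{2.1}$$

Also $F(x^*+ua)-F(x^*)=u\int_0^1F'(x^*+sua)a\,ds$. Hence $g$ exists, and

$$g(0,(a,b))=\Bigl(b-Ma,\ a+b-L(a-b)-\sqrt{(P(a-b))^2+f}\Bigr).$$

Consider the subspace

$$\mathcal L=\{(a,b)\colon b=Ma,\ (I-P)(a+b)=L(a-b)\}.$$

Counting equations gives $\dim\mathcal L\ge\dim\mathcal V_0$. On $\mathcal L$ we have $\|a-b\|\le\|a+b\|$ by (a), and $\|(I-P)(a+b)\|\le\|(I-P)(a-b)\|$. Thus $\|P(a-b)\|\le\|P(a+b)\|$.

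Suppose that $(a,b)\in\mathcal L$ and $P(a+b)=|P(a-b)|$. At $x=x^*+ua$, the second identity in (2.1) gives

$$2\bigl(x-(x-F(x))_+\bigr)=x+F(x)-|x-F(x)|=O(u^2).$$

By (b), $a=b=0$. In particular, $(a,b)\mapsto s=P(a+b)$ is injective on $\mathcal L$, so it is a bijection onto $\mathcal V_0$. We can write $P(a-b)=Qs$ with a linear map $Q$. Then $\|Q\|\le1$, and $s=|Qs|$ only for $s=0$.

The zeros of $g(0,\cdot)$ correspond to the solutions of $s=\sqrt{(Qs)^2+f}$. The derivative of $s\mapsto\sqrt{s^2+f}$ on $\mathcal V_0$ has norm less than $1$ at every point. Hence there is at most one solution, and $\partial_\xi g$ has trivial kernel at the corresponding zero. A solution is nonzero because $f\ne0$.

For existence, let $s_\gamma$ be the fixed point of the contraction $s\mapsto\gamma\sqrt{(Qs)^2+f}$, where $0<\gamma<1$. If $s_\gamma$ were unbounded as $\gamma\to1$, a limit point of $s_\gamma/\|s_\gamma\|$ would be a nonzero solution of $s=|Qs|$. So $s_\gamma$ is bounded, and any limit point is a solution. □

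Fix $R>0$ such that the smoothness in (a) and the bound (b) hold for $\|x-x^*\|\le R$. We use neighborhoods of the kind familiar from noninterior path following [2]:

$$N(\eta)=\{z\colon \|\zeta-\zeta^*\|<R,\ 0<u<\eta,\ \|G(u,\zeta)\|<\eta u\}.$$

For $z\in N(\eta)$ put

$$h=\|H(z)\|,\quad \xi=\frac{\zeta-\zeta^*}{u},\quad p=\frac Gu,\quad A=\partial_\zeta G,\quad B=\partial_uG.$$

By (b), $\|\zeta-\zeta^*\|\lesssim\|G(0,\zeta)\|\lesssim u+\|G\|$, so $\xi$ is bounded. Since $p=g(u,\xi)$, Lemma 2.2 and compactness show that $\xi\to\xi_*$ uniformly as $\eta\to0$. We also have $A=\partial_\xi g$ and $B=p+u\partial_ug-A\xi$. Thus, for small $\eta$,

$$\|\xi-\xi_*\|+\|A-A_*\|+\|B+A_*\xi_*\|\lesssim u+\|p\|,\qquad \|z-z^*\|\asymp u. \tag{2.2}$$

From now on $\eta$ is a small constant, which we decrease finitely many times.

By the implicit function theorem, for each small $\varepsilon>0$ there is a unique point $z(\varepsilon)\in N(\eta)$ with first component $\varepsilon$ and $G=0$. These points form the *central path*. On it, $\|H\|=\varepsilon$, $\|z-z^*\|\asymp\sqrt\varepsilon$ and $\|H'\|\asymp\varepsilon^{-1/2}$. This is why both hypotheses of [8] fail.

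## 3. The LM algorithm and its iteration count

We state the method of [8] without its stopping test.

**Algorithm 1** (The smoothing LM method of Liu and Liu).

*Initial step.* Fix $\delta\in(0,2]$, $\varrho,\sigma\in(0,1)$ and a point $z^0$ with $\varepsilon_0>0$. Put $k=0$.

*Step 1.* Compute $\Delta z^k$ from (1.3) with $\mu_k=\|H(z^k)\|^\delta$.

*Step 2.* Let $\alpha_k$ be the largest $\alpha\in\{1,\varrho,\varrho^2,\dots\}$ for which

$$\|H(z^k+\alpha\Delta z^k)\|^2\le\|H(z^k)\|^2-2\sigma\alpha\mu_k\|\Delta z^k\|^2,\qquad |\alpha\Delta\varepsilon_k|<\varepsilon_k. \tag{3.1}$$

*Step 3.* Put $z^{k+1}=z^k+\alpha_k\Delta z^k$, increase $k$ by one and return to Step 1.

**Remark.**

(1) We say that $\alpha$ *passes* if it satisfies (3.1). The search printed in [8] starts from $\varrho$, while the local analysis there uses the unit step. Our proofs cover both versions.

(2) A *monotone LM sequence* is any sequence $z^{k+1}=z^k+\alpha_k\Delta z^k$ satisfying (1.3) with arbitrary $\mu_k\ge0$ and $\alpha_k\in(0,1]$, such that $\varepsilon_k>0$ and $\|H(z^k)\|$ is nonincreasing. Algorithm 1 generates such a sequence.

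Consider one step from $z\in N(\eta)$ with parameter $\mu\ge0$. Write $\Delta z=(-t\varepsilon,ud)$. In Sections 3 and 4 the subscript $+$ marks quantities at $z+\alpha\Delta z$, so that $\varepsilon_+=(1-\alpha t)\varepsilon$. Put

$$\ell=p-\tfrac t2B+Ad,\quad \bar\mu=\min\{\mu,1\},\quad \beta=\|\xi_*\|^2,\quad \theta=\frac{u^2}{u^2+\beta\mu},\quad q_*=\frac{A_*\xi_*}{8}.$$

**Lemma 3.1.** *Let $z\in N(\eta)$, $\mu\ge0$, and let $\alpha\in(0,1]$ satisfy $\alpha t<1$.*

(i) *We have $-C\|p\|\le t\le1+C\|p\|$ and $\|\ell\|\lesssim u^2+\bar\mu\|p\|$. If $\mu\le1$, then $t=\theta+O(u\theta+u^2+\|p\|)$.*

(ii) *We have $\|\zeta_+-\zeta^*\|\lesssim u$ and*

$$G_+/u=(1-\alpha)p+\alpha^2t^2q+O(\alpha u^2+\alpha\bar\mu\|p\|+\alpha^2\|p\|^2), \tag{3.2}$$

*where $\|q\|\asymp1$ and $q=q_*+O(u+\|p\|+\alpha|t|)$.*

(iii) *If $h_+\le h$, then $\alpha|t|\lesssim\sqrt{h/u}$.*

(iv) *The step size $\alpha$ passes if and only if*

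$$\|G_+\|^2-\|G\|^2\le\alpha t\,[2-\alpha t-2\sigma(1-t)]\,\varepsilon^2-2\sigma\alpha u^2\langle\ell,p-\ell\rangle. \tag{3.3}$$

Proof. (i) Since $\partial_\varepsilon G=B/u$, the linearized residual is $\widehat H=H+H'\Delta z=((1-t)\varepsilon,u\ell)$. The LM step minimizes $\|\widehat H\|^2+\mu\|\Delta z\|^2$. Minimizing first in $d$ and then in $t$ gives, with $W=\mu(AA^\top+\mu I)^{-1}$,

$$\ell=W\bigl(p-\tfrac t2B\bigr),\qquad t=\frac{u^2+2\langle B,Wp\rangle}{u^2(1+\mu)+\langle B,WB\rangle}. \tag{3.4}$$

By (2.2), $\|B\|\asymp1$ and all eigenvalues of $W$ are $\asymp\bar\mu$. This gives the bounds on $t$ and $\ell$. For $\mu\le1$ we also have $\langle B,WB\rangle=\beta\mu(1+O(u+\|p\|+\mu))$. The expansion of $t$ follows because $\theta\mu\le u^2/\beta$.

(ii) Put $u'=u(1-\alpha t/2)\in(u/2,3u/2)$ and $v=d+\frac t2\xi$. Then

$$Av=\ell-p+\tfrac t2(p+u\partial_ug),\qquad \|v\|\lesssim\|p\|+u|t|+u^2.$$

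Moreover, $\zeta_+=\zeta^*+u'\xi'$ with $\xi'=\xi+\alpha uv/u'$, which proves the first claim. Taylor's formula for $g$ at $(u,\xi)$ gives

$$\frac{G(u',\zeta_+)}u=\frac{u'}u\,g(u',\xi')=(1-\alpha)p+\alpha\ell+O\bigl(\alpha^2(ut^2+\|v\|^2)\bigr). \tag{3.5}$$

The actual new parameter satisfies $u'^2-u_+^2=u^2\alpha^2t^2/4$. Let $w$ be the value of $x-y$ at $\zeta_+$. Then $G_+-G(u',\zeta_+)=u\alpha^2t^2\tilde q$, where

$$\tilde q=\Bigl(0,\ \tfrac u4\bigl(\sqrt{w^2+u'^2e}+\sqrt{w^2+u_+^2e}\bigr)^{-1}\Bigr).$$

Compare this with

$$-\partial_uG(u',\zeta_+)=\bigl(0,\ u'(w^2+u'^2e)^{-1/2}\bigr)=A_*\xi_*+O(u+\|p\|).$$

The second components share a Jordan frame. The ratios of their eigenvalues lie in $[1/12,1/2]$ and equal $1/8+O(\alpha|t|)$. So $\tilde q$ has the two properties claimed for $q$. Absorbing the term $O(\alpha^2t^2u)$ of (3.5) into it and using the bound on $\ell$, we get (3.2).

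(iii) This follows from (3.2), because $\|G_+\|/u$, $\|p\|$ and $u/2$ are all at most $h/u$.

(iv) By (1.3), $\mu\|\Delta z\|^2=\langle\widehat H,H-\widehat H\rangle=t(1-t)\varepsilon^2+u^2\langle\ell,p-\ell\rangle$. Insert this into (3.1), and note that $t>-1$. □

By (ii), a step from $N(\eta)$ preserves the condition $\|\zeta-\zeta^*\|<R$. To show that iterates stay in $N(\eta)$, we therefore need only control $u$ and $p$.

Call the pair $(z,\mu)$ *centered* if $z\in N(\eta)$, $\mu\le\eta$ and $\|p\|\le\eta\theta$. Put

$$n=q_*/\|q_*\|,\qquad K=\|q_*\|\,u\theta^2.$$

**Lemma 3.2.** *Let $(z,\mu)$ be centered. Then $t=\theta(1+O(u+\mu+\|p\|/\theta))$, and in particular $\theta/2\le t\le3\theta/2$. There is a constant $c>0$ such that the following hold for $\alpha\in(0,1]$ with $\alpha t<1$.*

(i) *We have*

$$G_+=(1-\alpha)G+\alpha^2K\bigl(n+O(\alpha\theta+\|p\|/\theta)\bigr)+O(\alpha u^3). \tag{3.6}$$

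*The last term can be omitted if $\alpha\gtrsim u\theta^{-3/2}$.*

(ii) *If $\|G_+\|^2\le\|G\|^2+c\alpha\theta u^4$, then $\alpha$ passes.*

(iii) *Every $\alpha\le c\min\{1,u\theta^{-3/2}\}$ passes.*

Proof. The formula for $t$ follows from Lemma 3.1(i) and $u^2/\theta=u^2+\beta\mu$.

(i) Substitute the expansions of $t$ and $q$ from Lemma 3.1 into (3.2). Use $\mu\|p\|\le\mu\theta\lesssim u^2$ and $2\alpha^2\theta^2u\le\alpha u^2+\alpha^3\theta^3$. The result is

$$G_+/u=(1-\alpha)p+\alpha^2\theta^2q_*+O(\alpha u^2+\alpha^3\theta^3+\alpha^2\theta\|p\|),$$

which is (3.6). If $\alpha\gtrsim u\theta^{-3/2}$, then $\alpha u^2\lesssim\alpha^3\theta^3$.

(ii) For $0<t\le3/2$, the square bracket in (3.3) is at least $\min\{2-2\sigma,1/2\}$. Also $u^2\langle\ell,p-\ell\rangle\le u^2\|\ell\|\|p\|\lesssim\eta\theta u^4$. So the right side of (3.3) is $\gtrsim\alpha\theta u^4$.

(iii) By (3.6),

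$$\|G_+\|\le(1-\alpha)\|G\|+C\alpha u(u^2+\alpha\theta^2). \tag{3.7}$$

Convexity of the square gives $\|G_+\|^2-\|G\|^2\lesssim\alpha\theta u^4(u^2/\theta+\alpha^2\theta^3/u^2)$. Since $u^2/\theta\lesssim\eta$, part (ii) applies once $\alpha\theta^{3/2}/u$ is small enough. □

Now start on the central path, at $z^0=z(\varepsilon_0)$, and let $T$ be the first index with $\varepsilon_T\le\varepsilon_0/2$. For a monotone LM sequence and $k<T$ we have

$$\varepsilon_0/2<\varepsilon_k\le h_k\le\varepsilon_0,\qquad u_k\asymp u_0,\qquad \|p_k\|\le u_0. \tag{3.8}$$

For small $\varepsilon_0$ these iterates lie in $N(\eta)$. By (3.8) and (2.2), neither the residual nor the error is halved before iteration $T$. In the next two proofs, $o(1)$ refers to $\varepsilon_0\to0$, uniformly in $k<T$.

**Theorem 3.3.** *Let Assumption 2.1 hold and let $\varepsilon_0$ be small. Every monotone LM sequence starting at $z(\varepsilon_0)$ has $T\gtrsim\varepsilon_0^{-1/4}$, and some such sequence has $T\lesssim\varepsilon_0^{-1/4}$.*

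Proof. By (3.8) and Lemma 3.1(iii), $\alpha_k|t_k|\lesssim u_0^{1/2}$ for $k<T$. Since $\varepsilon_{k+1}=(1-\alpha_kt_k)\varepsilon_k$, we get $T\gtrsim u_0^{-1/2}$.

For the second claim, fix a small $\lambda>0$. Take $\alpha_k=1$ and choose $\mu_k$ so that

$$\theta_k^3=\lambda u_0^2\min\{k+1,u_0^{-1/2}\}.$$

Put $\theta_{-1}=K_{-1}=0$. We show by induction that each unit step passes. If the earlier ones did and $k<T$, then (3.8) holds. The pair $(z^k,\mu_k)$ is centered because $u_0=o(\theta_k)$.

Formula (3.6) at the preceding step gives $\|p_k\|\lesssim\theta_{k-1}^2\le\theta_k^2$. At the present step it then gives

$$\|G_{k+1}\|^2=K_k^2+O(u_0^2\theta_k^5+u_0^4\theta_k^2).$$

The same formula holds with $k-1$ in place of $k$. The sequence $u_k$ decreases, $\theta_k^4\le\lambda u_0^2$, and

$$\theta_k^4-\theta_{k-1}^4\le\tfrac43\theta_k(\theta_k^3-\theta_{k-1}^3)\le\tfrac43\lambda\theta_ku_0^2.$$

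Therefore $\|G_{k+1}\|^2-\|G_k\|^2\le C(\lambda+\theta_k)\theta_ku_0^4$, with $C$ independent of $\lambda$. If first $\lambda$ and then $\varepsilon_0$ are taken small, the step passes by Lemma 3.2(ii). Finally, $t_k\asymp u_0^{1/2}$ for $k\ge u_0^{-1/2}$, so $T\lesssim u_0^{-1/2}$. □

**Theorem 3.4.** *Let Assumption 2.1 hold and let $\varepsilon_0$ be small. Algorithm 1 started at $z(\varepsilon_0)$ has*

$$T\asymp\begin{cases}\varepsilon_0^{-(1-\delta)},&0<\delta\le2/3,\\ \varepsilon_0^{-\delta/2},&2/3\le\delta\le1,\\ \varepsilon_0^{-1/2},&1\le\delta\le2.\end{cases}$$

Proof. By (3.8), $\theta_k\asymp\theta_0\asymp\min\{1,u_0^{2-2\delta}\}$ for $k<T$. Induction with (3.7), starting from $G_0=0$, shows that the pairs $(z^k,\mu_k)$ are centered and that

$$\|p_k\|\lesssim\min\{u_0,\ u_0^2+\theta_0^2\}=o(\theta_0).$$

Put $\hat a=u_0\theta_0^{-3/2}$. Lemma 3.2(iii) gives $\alpha_k\gtrsim\min\{1,\hat a\}$. Since $t_k\asymp\theta_0$ and $\alpha_kt_k\lesssim u_0^{1/2}$, we have $\sum_{k<T}\alpha_k\asymp1/\theta_0$. Hence

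$$1/\theta_0\lesssim T\lesssim\max\{1/\theta_0,\ 1/(\hat a\theta_0)\}.$$

This proves all three upper bounds, and the lower bound for $\delta\le2/3$.

Let $\delta>2/3$, so that $\hat a=o(1)$. Then (3.6) reads

$$G_{k+1}=(1-\alpha_k)G_k+\alpha_k^2K_k(n+o(1)).$$

Since $G_0=0$, each later $G_k$ has direction $n+o(1)$. Let $T'\le T$ be the first index with $\varepsilon_{T'}\le(1-\lambda)\varepsilon_0$, where $\lambda$ is a small constant. For $k<T'$ we have $K_k/K_0=1+O(\lambda)$. We can thus choose $\lambda$ so that $Y_k=\|G_k\|/K_0$ satisfies

$$Y_{k+1}=(1-\alpha_k)Y_k+\gamma_k\alpha_k^2,\qquad \varrho^{1/4}\le\gamma_k\le\varrho^{-1/4}. \tag{3.9}$$

Monotonicity of $h_k$ gives $\|G_{k+1}\|^2-\|G_k\|^2\le\varepsilon_k^2-\varepsilon_{k+1}^2\lesssim\alpha_k\theta_0u_0^4$, that is,

$$Y_{k+1}^2\le Y_k^2+C\alpha_k\hat a^2. \tag{3.10}$$

Let $a$ be the power of $\varrho$ with $\Lambda\hat a\le a<\Lambda\hat a/\varrho$, where $\Lambda$ is a large constant. We prove by induction that $Y_k\le\varrho^{-1/2}a$ for $k\le T'$. If $Y_k\le\varrho^{-1/4}a$, the bound for $Y_{k+1}$ follows from (3.10). Otherwise $\varrho^{-1/4}a<Y_k\le\varrho^{-1/2}a$. By (3.9), a step size $\alpha_k\ge a/\varrho$ would then give

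$$Y_{k+1}^2-Y_k^2\ge2(\varrho^{-3/4}-\varrho^{-1/2})\alpha_ka^2,$$

which contradicts (3.10). So $\alpha_k\le a$, and (3.9) gives $Y_{k+1}\le Y_k$.

Let $\Sigma=\sum_{k<T'}\alpha_k\asymp1/\theta_0$. Summing (3.9) yields $\sum_{k<T'}\alpha_k^2\lesssim\hat a(1+\Sigma)\lesssim\hat a\Sigma$. By the Cauchy-Schwarz inequality, $T'\gtrsim\Sigma/\hat a\asymp1/(\hat a\theta_0)$. □

## 4. Local convergence

Throughout this section, $0<\delta<2$ and $\mu=h^\delta$. Define

$$\kappa=\max\Bigl\{2-2\delta,\ \frac{2-\delta}{1+2\delta}\Bigr\},\qquad \nu=\min\{2,1+2\kappa\},\qquad b=\min\{2,2\kappa\}.$$

The maximum equals its first entry exactly when $\delta\le3/4$. In both cases $0<\kappa<b$ and $\kappa+\delta\nu=2$.

For $z\in N(\eta)$ put $\Gamma=\|p\|/u^b$. Then $h\asymp u^2+\Gamma u^{1+b}$ and $u^2+u^{1+b}\asymp u^\nu$. Consequently,

$$\Gamma\ge1\ \Longrightarrow\ \theta\lesssim u^\kappa,\qquad\qquad \Gamma\lesssim1\ \Longrightarrow\ \theta\gtrsim u^\kappa. \tag{4.1}$$

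The first lemma explains the exponent $\kappa$. A large residual makes the damping strong, while a small residual forces a short step.

**Lemma 4.1.** *If $z\in N(\eta)$, $\alpha\in(0,1]$, $\varepsilon_+>0$ and $h_+\le h$, then $\alpha|t|\lesssim u^\kappa+\|p\|$.*

Proof. If $h\ge u^\nu/2$, then $\theta\lesssim u^{2-\delta\nu}=u^\kappa$, and Lemma 3.1(i) applies. If $h<u^\nu/2$, then $\nu=1+2\kappa$, because $h\ge u^2/2$. In this case Lemma 3.1(iii) gives $\alpha|t|\lesssim u^\kappa$. □

**Lemma 4.2.** *There are constants $1\le\Lambda\le\Lambda'$ and $\eta_0>0$ such that every monotone LM sequence with $\mu_k=h_k^\delta$ and $z^0\in N(\eta_0)$ stays in $N(\eta)$ and has the following properties.*

(i) *If $\Gamma_k>\Lambda$, then every $\alpha\in(0,1]$ passes, and $\Gamma_{k+1}\le(1-\alpha_k/2)\Gamma_k$.*

(ii) *If $\Gamma_j\le\Lambda$, then $\Gamma_k\le\Lambda'$ and $(z^k,\mu_k)$ is centered for all $k\ge j$.*

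Proof. Let $z\in N(\eta)$ and $\Gamma>\Lambda$. By (4.1), $|t|\lesssim u^\kappa+\|p\|$, which is small. For large $\Lambda$ and small $\eta$, Lemma 3.1 gives $\|\ell\|\le\|p\|/8$ and

$$\|G_+\|/u\le(1-\alpha)\|p\|+C\alpha(u^b+\mu\|p\|+\|p\|^2)\le(1-\tfrac34\alpha)\|p\|.$$

The left side of (3.3) is therefore at most $-\frac34\alpha\|G\|^2$. With $\sigma$ replaced by $1$, which only strengthens (3.1), the right side is at least $-\frac14\alpha\|G\|^2$. So $\alpha$ passes.

Since $u_+=u\sqrt{1-\alpha t}$, we obtain $\|p_+\|\le(1-\alpha/2)\|p\|$ and $\Gamma_+\le(1-\alpha/2)\Gamma$. From $t\ge-C\|p\|$ we also get

$$\ln(u_+/u)\le C\alpha\|p\|\le2C(\|p\|-\|p_+\|). \tag{4.2}$$

Next let $\Gamma\le\Lambda$. Lemma 4.1 gives $\alpha|t|\lesssim u^\kappa$, and then (3.2) gives $\Gamma_+\le\Lambda'$ for a constant $\Lambda'\ge\Lambda$. Whenever $\Gamma\le\Lambda'$, we have $\|p\|/\theta\lesssim u^{b-\kappa}$ by (4.1). For small $u$ the pair is then centered, so $t>0$ and $u_+<u$.

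Now take $\eta_0$ small. Up to the first index with $\Gamma_k\le\Lambda$, the numbers $\|p_k\|$ decrease, and $u_k\le2u_0$ by (4.2). From that index on, $\Gamma_k\le\Lambda'$ and $u_k$ decreases. Hence the sequence stays in $N(\eta)$, and (i) and (ii) hold. □

**Lemma 4.3.** *If $z^0\in N(\eta_0)$, then Algorithm 1 is well defined, $u_k\to0$, and $\inf_k\alpha_k>0$.*

Proof. While $\Gamma_k>\Lambda$, the first trial step passes, so this phase is finite. Afterwards Lemmas 3.2, 4.1 and 4.2, together with (4.1), give

$$\|p\|\lesssim u^b,\qquad \theta\gtrsim u^\kappa,\qquad \alpha\theta\lesssim u^\kappa,\qquad \alpha\gtrsim\min\{1,u\theta^{-3/2}\}\ge u. \tag{4.3}$$

Here and below we omit the index $k$, and $\alpha$ denotes the accepted step size. Thus $\varepsilon_+\le(1-cu^{1+\kappa})\varepsilon$, and $u_k\to0$. It follows that $t=\theta(1+o(1))$, $\alpha t\to0$ and $\sum_k\alpha_k=\infty$.

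If $\delta\le2/3$, then $h\ge\varepsilon$ gives $\theta\lesssim u^{2/3}$, and (4.3) finishes the proof.

Let $\delta>2/3$ and let $k$ be large. Now $\kappa<2/3$, so $b=2\kappa$ and $u\theta^{-3/2}\to0$. Put $\chi=\|G\|/K$. By (4.3), $\chi\lesssim1$, and by definition $\|p\|/\theta\asymp\theta\chi$.

Consider a small trial step $a$. Either it passes by Lemma 3.2(iii), or (3.6) holds without its last term. In the second case the new value of $\|G\|$ is at most

$$\|G\|-aK\bigl[\chi-a-Ca\theta(a+\chi)\bigr].$$

By Lemma 3.2(ii), there are therefore constants $a_1,C_1>0$ such that

$$a\le a_1\ \text{ and }\ \chi\ge a(1+C_1a\theta)\quad\Longrightarrow\quad a\text{ passes}. \tag{4.4}$$

In particular, $\alpha\gtrsim\chi$. Together with (3.6) and (4.3), this gives

$$G_+=(1-\alpha)G+\alpha^2K(n+O(\alpha\theta)),\qquad \alpha K\gtrsim\|G\|+\varepsilon\sqrt\theta. \tag{4.5}$$

Since $h_+\le h$, we also have

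$$\theta_+\ge\theta\,\frac{1-\alpha t}{1-\alpha t\theta}\ge(1-\alpha t)\theta. \tag{4.6}$$

We now show that $G$ aligns with $n$, and then that one fixed trial step always passes.

*Step 1: $r=\langle G,n\rangle$ is eventually positive.* By (4.5), $r_+\ge(1-\alpha)r+\alpha^2K/2$, so $r$ stays positive once it is positive. Suppose that $r\le0$ for all large $k$. With $Z=\varepsilon\sqrt\theta$ and some $c>0$, we then have

$$|r_+|\le(1-(1+c)\alpha)|r|-c\alpha Z.$$

In particular, $1-(1+c)\alpha>0$. By (4.6) and $\theta(3-\theta)\le2$,

$$Z_+/Z\ge1-\tfrac12\alpha t(3-\theta)-O(\alpha^2t^2)\ge1-(1+c)\alpha.$$

Hence $|r_+|/Z_+\le|r|/Z-c\alpha$. This contradicts $\sum_k\alpha_k=\infty$.

*Step 2: $\phi=\|G-rn\|/r$ satisfies $\phi^2=o(\theta)$.* By (4.5), for some constants $C,c>0$,

$$\phi_+\le(1-\omega)\phi+C\omega\alpha\theta,\qquad \omega=\frac{\alpha^2K/2}{(1-\alpha)r+\alpha^2K/2}\in[c\alpha,1].$$

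Let $\bar\theta=\min\{\theta,c/8\}$. If $\theta\ge c/4$, then $\bar\theta_+=\bar\theta$ by (4.6). Otherwise $\alpha t\le\omega/2$. In both cases $\bar\theta_+\ge(1-\omega/2)\bar\theta$. By (4.3), $\alpha\theta/\sqrt{\bar\theta}\lesssim u^{\kappa/2}$. So $\psi=\phi/\sqrt{\bar\theta}$ satisfies

$$\psi_+\le(1-\omega/2)\psi+O(\omega u^{\kappa/2}).$$

As $\sum_k\omega_k=\infty$ and $u_k\to0$, we get $\psi_k\to0$, which proves the claim. Thus $r/\|G\|=1-o(\theta)$. Taking the inner product of (4.5) with $G/\|G\|$ gives, for large $k$,

$$\|G_+\|\ge(1-\alpha)\|G\|+\alpha^2K(1-C_2\alpha\theta-\theta/200). \tag{4.7}$$

*Step 3: an upper bound for $\theta_+$.* Let $\lambda=\min\{1,\|G_+\|/\|G\|\}$. We claim that

$$\theta_+\le\lambda^{-2}\theta\,(1+o(\alpha\theta)). \tag{4.8}$$

By the definitions,

$$\frac\theta{\theta_+}=\theta+(1-\theta)\frac{(h_+/h)^\delta}{1-\alpha t},\qquad h_+^2\ge\lambda^2\bigl((1-\alpha t)^2\varepsilon^2+\|G\|^2\bigr).$$

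Always $h_+\ge\lambda(1-\alpha t)h$, and $h_+\ge\lambda\sqrt{1-\alpha t}\,h$ if $\varepsilon\le\|G\|$. So $\theta/\theta_+\ge\lambda^2$ if $\delta\le1$ or $\varepsilon\le\|G\|$. In the remaining case $\delta>1$ and $h\le2\varepsilon$, whence $1-\theta\lesssim u^{2\delta-2}\to0$. Then $\theta/\theta_+\ge\lambda^2(1-(1-\theta)\alpha t)$ gives (4.8).

*Step 4: a fixed trial step always passes.* For a trial value $a$, put $X=\chi/(1+C_1a\theta)$. Recall that $\chi=\|G\|/(\|q_*\|u\theta^2)$ and $u/u_+\ge1+\alpha t/2$. By (4.8) there is $k_1$, independent of $a$, such that for $k\ge k_1$

$$X_+\ge\lambda^7(1+\alpha\theta/3)X. \tag{4.9}$$

Enlarge $k_1$ so that $r>0$, (4.7) and $C_2\alpha\theta\le1/4$ hold for $k\ge k_1$.

If $\alpha>1/8$, then (4.7) gives $\|G_+\|\gtrsim K\gtrsim\|G\|$. Hence $\lambda\gtrsim1$, and $K_+\lesssim K$ by (4.8). So in this case $\chi_+\ge c_*$, with $c_*>0$ independent of $a$.

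Now fix a trial value $a\le a_1$ with

$$C_1a\le1/100,\qquad C_2a\le1/200,\qquad 2a\le\min\{c_*,\chi_{k_1}\}.$$

We prove by induction that $X_k\ge a$ for $k\ge k_1$. This holds for $k=k_1$. Suppose that $X\ge a$. Then $a$ passes by (4.4), so $\alpha\ge a$. If $\alpha>1/8$, then $X_+\ge c_*/2\ge a$.

Let $\alpha\le1/8$ and put $Y=a/X\le1$. The function $s\mapsto s(1-C_2s\theta-\theta/200)$ increases on $[0,\alpha]$. Therefore

$$\frac{\alpha(1-C_2\alpha\theta-\theta/200)}\chi\ge\frac{a(1-\theta/100)}{X(1+\theta/100)}\ge Y(1-\theta/50).$$

By (4.7),

$$\lambda\ge1-\alpha+\alpha Y(1-\theta/50)\ge(1-\alpha(1-Y))(1-\alpha\theta/50).$$

Since $(1-7\alpha\theta/50)(1+\alpha\theta/3)\ge1$, inequality (4.9) gives $X_+/X\ge1-7\alpha(1-Y)\ge Y$. Thus $X_+\ge a$. This closes the induction, and $\alpha_k\ge a$ for all $k\ge k_1$. □

**Theorem 4.4.** *Let Assumption 2.1 hold, let $0<\delta<2$, and let $z^0\in N(\eta_0)$. The following hold for $k\ge1$, with constants that may also depend on $z^0$.*

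(i) *Every monotone LM sequence with $\mu_k=\|H(z^k)\|^\delta$ satisfies $\|z^k-z^*\|\gtrsim k^{-1/\kappa}$.*

(ii) *The sequence generated by Algorithm 1 satisfies*

$$\|z^k-z^*\|\asymp k^{-1/\kappa},\qquad \|H(z^k)\|\asymp k^{-\nu/\kappa}.$$

*These two orders are $k^{-1/(2-2\delta)}$ and $k^{-1/(1-\delta)}$ for $\delta\le3/4$. They are $k^{-(1+2\delta)/(2-\delta)}$ and $k^{-5/(2-\delta)}$ for $\delta\ge3/4$.*

Proof. By Lemma 4.1, $\alpha_k|t_k|\le1/2$. Also,

$$u_{k+1}^{-\kappa}-u_k^{-\kappa}=u_k^{-\kappa}\bigl((1-\alpha_kt_k)^{-\kappa/2}-1\bigr). \tag{4.10}$$

(i) Lemma 4.2 gives $\Gamma_k\le\max\{\Gamma_0,\Lambda'\}$, so $\alpha_k|t_k|\lesssim u_k^\kappa$ by Lemma 4.1. The right side of (4.10) is then bounded, and $u_k\gtrsim k^{-1/\kappa}$. Now apply (2.2).

(ii) By Lemma 4.3 and (4.3), $\alpha_kt_k\asymp\theta_k\asymp u_k^\kappa$ for large $k$. The right side of (4.10) is then $\asymp1$, so $\|z^k-z^*\|\asymp u_k\asymp k^{-1/\kappa}$. Finally, $\theta_k\to0$ gives

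$$h_k^\delta=\frac{u_k^2(1-\theta_k)}{\beta\theta_k}\asymp u_k^{2-\kappa}=u_k^{\delta\nu}.\qquad\square$$

## 5. Examples

The following examples are analytical. Table 1 lists some of the orders proved in Theorems 3.4 and 4.4.

| $\delta$ | error | residual | $T$ |
|---|---|---|---|
| $1/2$ | $k^{-1}$ | $k^{-2}$ | $\varepsilon_0^{-1/2}$ |
| $2/3$ | $k^{-3/2}$ | $k^{-3}$ | $\varepsilon_0^{-1/3}$ |
| $3/4$ | $k^{-2}$ | $k^{-4}$ | $\varepsilon_0^{-3/8}$ |
| $1$ | $k^{-3}$ | $k^{-5}$ | $\varepsilon_0^{-1/2}$ |
| $3/2$ | $k^{-8}$ | $k^{-10}$ | $\varepsilon_0^{-1/2}$ |
| $2$ | not determined | not determined | $\varepsilon_0^{-1/2}$ |

Table 1. Exact orders for Algorithm 1 under Assumption 2.1.

**Example 5.1.** Let $\mathcal K$ be any symmetric cone and $F(x)=x-w$ with $\det w=0$. The solution is the projection of $w$ onto $\mathcal K$, and $x^*+F(x^*)=|w|\notin\operatorname{int}\mathcal K$. The natural residual equals $x-x^*$, so Assumption 2.1 holds. The orders in Table 1 therefore occur over every symmetric cone, with $F'=I$.

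**Example 5.2.** Let $\mathcal K=\mathbb R^2_+$ and $F(x)=(x_1+x_2,x_1+x_2)$. The only solution is $x^*=0$, and it is degenerate. Assumption 2.1 holds by [12], although $F'$ is singular.

**Example 5.3.** Take $w=0$ in Example 5.1, but use $u$ in place of $\varepsilon$ as the unknown. The map $\widetilde H(u,\zeta)=(u,G(u,\zeta))$ is positively homogeneous. At a point $\tilde z=(u,\zeta)$ with $u\ne0$, its Jacobian $J$ therefore satisfies $J\tilde z=\widetilde H(\tilde z)$.

In the variables $(u,y-x,x+y)$, the matrix $J$ is bounded and block triangular with identity diagonal blocks, so $J^{-1}$ is bounded. The unit LM step with $\mu=\|\widetilde H\|^\delta$ leads to the point

$$\mu(J^\top J+\mu I)^{-1}\tilde z=O(\|\tilde z\|^{1+\delta}).$$

In this example the slow convergence is thus caused by the way the smoothing parameter enters (1.2).

## 6. Conclusions

The superlinear rate stated in [8] does not extend to degenerate solutions, even for strongly monotone affine problems. Under Assumption 2.1 and for $0<\delta<2$, the method converges sublinearly from every start in $N(\eta_0)$. Its exact order changes form at $\delta=3/4$, and the Armijo rule already attains the best order among monotone step sizes in $(0,1]$. From a point of the central path with small $\varepsilon_0$, the best monotone LM sequence needs $\asymp\varepsilon_0^{-1/4}$ iterations to halve the smoothing parameter. We have not determined the asymptotic rate for $\delta=2$, and the results do not cover nonisolated solutions or nonmonotone line searches.
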